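# Short Proofs for Universal Compression Over Unknown Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orlitsky, Santhanam, and Zhang proved that the pattern of an independent and identically distributed (i.i.d.) string can be compressed with vanishing per-symbol redundancy whatever the alphabet. For length $n$, the worst case redundancy is between orders $n^{1/3}$ and $n^{1/2}$, order $n^{1/2}$ is attainable sequentially, and order $n^{2/3}$ is attainable sequentially in linear time. We give short, self-contained proofs of these four bounds, with the same or better constants.**

The main simplification is a linear-time encoder whose weights are each a minimum times a maximum. Its analysis consists of one telescoping product and one bound on a sum. For the lower bound, a comparison with the binomial series replaces saddle-point analysis.

***Index Terms*—Good–Turing estimation, patterns, sequential compression, unknown alphabets, worst case redundancy.**

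## I. Introduction

An encoder that knows the distribution $p$ of a source spends about $\ln(1/p(x))$ nats on the outcome $x$. If it knows only that $p$ lies in a class $\mathcal P$, it must commit to a single distribution $q$ for the whole class. The *worst case redundancies* of $q$ and of $\mathcal P$ are

$$\hat R(\mathcal P,q)\stackrel{\text{def}}{=}\sup_{p\in\mathcal P}\sup_x\ln\frac{p(x)}{q(x)},\qquad \hat R(\mathcal P)\stackrel{\text{def}}{=}\inf_q\hat R(\mathcal P,q).$$

Both are nonnegative. We use nats throughout, and multiplication by $\log_2e$ converts to bits.

For i.i.d. sources over an infinite alphabet the redundancy is infinite [1]. One response, considered by Åberg, Shtarkov, and Smeets [2], is to describe the symbols separately and compress only the *pattern*, which records which positions hold equal symbols. Orlitsky, Santhanam, and Zhang [3] showed that the redundancy of patterns is sublinear in the length, uniformly over all alphabets, and that this remains so for a sequential linear-time encoder. They also gave a lower bound of order $n^{1/3}$. Its constant $3/2$ is quoted there from Jevtić, Orlitsky, and Santhanam [4], who used Hayman's saddle-point theorem.

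The same lower bound can be approached through the finite-alphabet argument of [2], as Shamir [5] remarks. This needs estimates that stay valid when the alphabet grows with $n$, such as those of Orlitsky and Santhanam [6] or Szpankowski and Weinberger [7].

Later work improved the rates by longer arguments. Acharya *et al.* [8] showed that the block redundancy is $n^{1/3}$ up to logarithmic factors, and Tang [9] reduced those factors. A linear-time estimator with *average* redundancy of roughly $n^{1/2}$ appears in [10]. We do not reprove these refinements. Our aim is a short and complete proof of the bounds of [3].

## II. Results

Sections III and IV define patterns and the class $\mathcal I^n_\Psi$ of their i.i.d.-induced distributions, and prove the one symmetry property we need. In Section V, we show that for all $n\ge1$

$$\frac32n^{1/3}-\ln n-6\;\le\;\hat R(\mathcal I^n_\Psi)\;\le\;\pi\sqrt{\frac{2n}3}.$$

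These are the block bounds of [3], with an explicit error term on the left. The upper bound was already short. We keep its counting argument and replace the appeal to Hardy and Ramanujan by a classical one-line estimate. The lower bound is derived from the series for $(1-z)^{-1/2}$ and needs neither saddle points nor Stirling's formula.

In Section VI, we construct two sequential encoders, neither of which knows $n$. For all $n\ge1$ the first satisfies

$$\hat R(\mathcal I^n_\Psi,q_{1/2})\le\pi\sqrt{\frac{2n}3}+\ln\big(n(n+1)\big)<5\sqrt n.$$

The corresponding coefficient in [3] is $4\pi/\big((2-\sqrt2)\sqrt3\big)>12$. A standard mixture takes the place of the doubling construction and induction used there.

The second encoder runs in linear time and satisfies

$$\hat R(\mathcal I^n_\Psi,q_{2/3})\le\frac{27}4n^{2/3}.$$

This is less than $9.74\,n^{2/3}$ bits, within the $10\,n^{2/3}$ bits of [3]. The original proof is the longest in that paper. It corrects for a threshold that changes over time, divides the profile into high and low segments, treats four cases, and solves two extremal problems. None of these steps is needed here.

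Lemma 1 and Section VI-B alone prove that patterns can be compressed with vanishing per-symbol redundancy, in block, sequentially, and in linear time.

## III. Patterns

The *pattern* $\Psi(\overline x)$ of a string $\overline x$ is obtained by renaming its symbols $1,2,3,\ldots$ in order of first appearance. For example,

$$\Psi(\textit{statistics})=1232412451.$$

The entries of a pattern are called *indexes*. Write $\Psi^n$ for the set of patterns of length $n$, and $[n]$ for $\{1,\ldots,n\}$.

An i.i.d. string $X_1,\ldots,X_n$ induces the distribution

$$p(\overline\psi)\stackrel{\text{def}}{=}\Pr\{\Psi(X_1,\ldots,X_n)=\overline\psi\}$$

on $\Psi^n$. The class $\mathcal I^n_\Psi$ consists of all such distributions, over all alphabets, discrete or not.

## IV. Preliminaries

The *multiplicity* of an index in $\overline\psi\in\Psi^n$ is its number of occurrences. For $\mu\ge1$, the *prevalence* $\varphi_\mu$ counts the indexes of multiplicity $\mu$, so that

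$$\sum_\mu\mu\varphi_\mu=n.$$

The sequence $(\varphi_1,\varphi_2,\ldots)$ is the *profile* of $\overline\psi$. Let $\Phi^n$ be the set of profiles of length-$n$ patterns, and let $N(\overline\psi)$ count the patterns with the same profile as $\overline\psi$. As in [3], all the upper bounds start from the following fact.

*Lemma 1:* For all $p\in\mathcal I^n_\Psi$ and $\overline\psi\in\Psi^n$

$$p(\overline\psi)\le\frac1{N(\overline\psi)}=\frac1{n!}\prod_{\mu\ge1}(\mu!)^{\varphi_\mu}\varphi_\mu!.$$

*Proof:* Identify a pattern with the partition of $[n]$ into blocks of positions that share an index. The $n!$ permutations of $[n]$ act on these partitions, and the orbit of $\overline\psi$ consists of the patterns with its profile. Permuting positions preserves an i.i.d. distribution, so all patterns in the orbit are equally likely. This gives the inequality.

A permutation fixes $\overline\psi$ exactly when it maps blocks onto blocks of the same size. There are $\prod_\mu(\mu!)^{\varphi_\mu}\varphi_\mu!$ such permutations, which gives the equality. □

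## V. Block Compression

### A. Upper Bound

Following [3], choose a profile uniformly and then choose a pattern with that profile uniformly. The resulting distribution is

$$q_n(\overline\psi)\stackrel{\text{def}}{=}\frac1{|\Phi^n|\,N(\overline\psi)}.$$

The estimate of $|\Phi^n|$ below is the textbook bound on integer partitions, see [11, Ch. 14].

*Theorem 2:* For all $n\ge1$

$$\hat R(\mathcal I^n_\Psi)\le\hat R(\mathcal I^n_\Psi,q_n)\le\pi\sqrt{\frac{2n}3}.$$

*Proof:* By Lemma 1, the redundancy of $q_n$ is at most $\ln|\Phi^n|$. For $s>0$, each profile in $\Phi^n$ contributes a term $e^{-sn}$ to the expansion of $\prod_{\mu\ge1}(1-e^{-s\mu})^{-1}$. Taking logarithms,

$$\ln|\Phi^n|-sn\le\sum_{\mu\ge1}\sum_{k\ge1}\frac{e^{-s\mu k}}k=\sum_{k\ge1}\frac1{k(e^{sk}-1)}\le\sum_{k\ge1}\frac1{sk^2}=\frac{\pi^2}{6s}.$$

Take $s=\pi/\sqrt{6n}$. □

### B. Lower Bound

As in [2], we restrict to an alphabet of size $m$ and lose a factor $m!$. We then compare the resulting Shtarkov sum [12], term by term, with a sum that has a closed form. The terms of the latter are proportional to the probabilities of types under the Krichevsky–Trofimov mixture [13]. The comparison holds for every $m$ and $n$, so no asymptotic analysis is needed.

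For $k\ge0$, with $0^0=1$, let

$$a_k\stackrel{\text{def}}{=}\frac{k^k}{e^kk!},\qquad b_k\stackrel{\text{def}}{=}\frac1{4^k}\binom{2k}k=\frac{a_k^2}{a_{2k}}.$$

Note that $a_k\le1$, and that $\sum_kb_kz^k=(1-z)^{-1/2}$ by the binomial series.

*Lemma 3:* We have $a_k\ge b_k/\sqrt2$ for $k\ge0$, and $a_k\ge1/(e\sqrt k)$ for $k\ge1$.

*Proof:* The case $k=0$ is immediate. For $k\ge1$, convexity of $1/x$ gives $\ln(1+1/k)=\int_k^{k+1}dx/x\ge1/(k+\frac12)$. Hence

$$\frac{\sqrt{k+1}\,a_{k+1}}{\sqrt k\,a_k}=\frac1e\Big(1+\frac1k\Big)^{k+1/2}\ge1,$$

and $\sqrt k\,a_k$ is nondecreasing. Therefore $a_k/b_k=a_{2k}/a_k\ge1/\sqrt2$ and $\sqrt k\,a_k\ge a_1=1/e$. □

*Theorem 4:* For all $n\ge1$

$$\hat R(\mathcal I^n_\Psi)\ge\frac32n^{1/3}-\ln n-6.$$

*Proof:* The right side is negative for $n<8$. Assume $n\ge8$, and let $j=\lfloor n^{1/3}/2\rfloor$ and $m=2j$. Let $q$ be any distribution on $\Psi^n$ with finite redundancy $R$.

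Suppose that $\overline x\in[m]^n$ has symbol counts $k_1,\ldots,k_m$. The source with symbol probabilities $k_i/n$ gives $\Psi(\overline x)$ at least the probability it gives $\overline x$, so

$$e^Rq(\Psi(\overline x))\ge\prod_{i=1}^m\Big(\frac{k_i}n\Big)^{k_i}.$$

Sum over $\overline x\in[m]^n$. Each pattern arises at most $m!$ times, hence

$$\begin{aligned}
m!\,e^R&\ge\sum_{k_1+\cdots+k_m=n}\frac{n!}{n^n}\prod_{i=1}^m\frac{k_i^{k_i}}{k_i!}
=\frac1{a_n}\sum_{k_1+\cdots+k_m=n}\ \prod_{i=1}^ma_{k_i}\\
&\overset{(a)}{\ge}2^{-j}\sum_{k_1+\cdots+k_m=n}\ \prod_{i=1}^mb_{k_i}
\overset{(b)}{=}2^{-j}\binom{n+j-1}{j-1}\ge\frac{n^{j-1}}{2^j(j-1)!}.
\end{aligned}$$

Here (a) uses Lemma 3 and $a_n\le1$, and (b) reads off the coefficient of $z^n$ in $(1-z)^{-m/2}=(1-z)^{-j}$. Dividing by $(2j)!$ and using Lemma 3 and $8j^3\le n$,

$$e^R\ge\frac{n^{j-1}}{2^j(j-1)!\,(2j)!}=\frac{j\,a_ja_{2j}}n\Big(\frac{e^3n}{8j^3}\Big)^j\ge\frac{e^{3j}}{\sqrt2\,e^2n}.$$

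The theorem follows because $3j>\frac32n^{1/3}-3$ and $\sqrt2<e$. □

## VI. Sequential Compression

A pattern $\overline\psi$ with $d$ distinct indexes can be continued by any $x\in[d+1]$. A *sequential encoder* specifies a distribution $q(x\mid\overline\psi)$ on these continuations for every $\overline\psi$, including the empty pattern. To $\psi_1^n=\psi_1\cdots\psi_n$ it assigns the probability

$$q(\psi_1^n)=\prod_{i=1}^nq(\psi_i\mid\psi_1^{i-1}).$$

### A. A Low-Redundancy Encoder

We use the standard device of mixing over the unknown length. Draw $\ell\ge1$ with probability $1/(\ell(\ell+1))$, draw a pattern from the block distribution $q_\ell$, and append infinitely many 1's. Every prefix of this random string is a pattern.

Let $q_{1/2}(\overline\psi)$ be the probability that the string begins with $\overline\psi$. These probabilities are positive, and the ratios $q_{1/2}(\overline\psi x)/q_{1/2}(\overline\psi)$ define a sequential encoder.

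*Theorem 5:* For all $n\ge1$

$$\hat R(\mathcal I^n_\Psi,q_{1/2})\le\pi\sqrt{\frac{2n}3}+\ln\big(n(n+1)\big)<5\sqrt n.$$

*Proof:* The event $\ell=n$ shows that $q_{1/2}(\overline\psi)\ge q_n(\overline\psi)/(n(n+1))$ for every $\overline\psi\in\Psi^n$. Theorem 2 then gives the first inequality. The second follows from $\ln(n+1)\le\sqrt n$ and $\pi\sqrt{2/3}<3$. □

### B. A Low-Complexity Encoder

Let $\varphi_1,\varphi_2,\ldots$ be the prevalences of the pattern $\overline\psi$ seen so far. Exactly one continuation is new, so we give it multiplicity $0$ and set $\varphi_0=1$. For $\mu\ge0$ define

$$w_\mu\stackrel{\text{def}}{=}\min(\varphi_\mu,\,\mu+1)\cdot\max(\varphi_{\mu+1}+1,\,\mu+2),\qquad Z(\overline\psi)\stackrel{\text{def}}{=}\sum_{\mu\ge0}w_\mu.$$

The encoder divides the weight $w_\mu$ equally among the continuations of multiplicity $\mu$. That is, if $x$ has multiplicity $\mu$ in $\overline\psi$, then

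$$q_{2/3}(x\mid\overline\psi)\stackrel{\text{def}}{=}\frac{w_\mu}{\varphi_\mu\,Z(\overline\psi)}.\tag{1}$$

These probabilities sum to one because $w_\mu=0$ whenever $\varphi_\mu=0$. For example, after $1232412451$ we have $(w_0,w_1,w_2,w_3)=(3,6,4,10)$, and the continuations $1,\ldots,6$ receive probabilities proportional to $5,5,3,4,3,3$.

Rule (1) is a smoothed Good–Turing estimator [14], modeled on the one in [3]. That encoder raises small prevalences to the threshold $\lceil i^{1/3}\rceil$ at time $i$. Ours raises $\varphi_\mu$ to the threshold $\mu+1$, which never changes. The idea of comparing a prevalence with its multiplicity appears in an estimator of Orlitsky and Suresh [15], who study expected loss in distribution estimation.

*Theorem 6:* For all $n\ge1$

$$\hat R(\mathcal I^n_\Psi,q_{2/3})\le\frac{27}4n^{2/3}.$$

*Proof:* Let

$$W(\overline\psi)\stackrel{\text{def}}{=}\prod_{\mu\ge1}\prod_{j=1}^{\varphi_\mu}\big(\mu!\,\max(j,\mu+1)\big),$$

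which equals $1$ for the empty pattern. Since $\max(j,\mu+1)\ge j$, Lemma 1 gives $p(\psi_1^n)\le W(\psi_1^n)/n!$ for every $p\in\mathcal I^n_\Psi$.

Appending an index $x$ of multiplicity $\mu\ge1$ lowers $\varphi_\mu$ by one and raises $\varphi_{\mu+1}$ by one. Thus $W$ loses one factor and gains another, and

$$\frac{W(\overline\psi x)}{W(\overline\psi)}=\frac{(\mu+1)\max(\varphi_{\mu+1}+1,\mu+2)}{\max(\varphi_\mu,\mu+1)}=\frac{w_\mu}{\varphi_\mu},$$

where the last step uses $\min(a,b)\max(a,b)=ab$. If $x$ is new, the ratio is $\max(\varphi_1+1,2)=w_0/\varphi_0$. The product of the probabilities (1) therefore telescopes to

$$q_{2/3}(\psi_1^n)=\frac{W(\psi_1^n)}{\prod_{i=1}^nZ(\psi_1^{i-1})}.$$

Lemma 8 below shows that $Z(\psi_1^{i-1})\le(i^{1/3}+\frac32)^3$. Hence

$$\ln\frac{p(\psi_1^n)}{q_{2/3}(\psi_1^n)}\le\sum_{i=1}^n\ln\frac{Z(\psi_1^{i-1})}i\le\sum_{i=1}^n3\ln\Big(1+\frac3{2i^{1/3}}\Big)\le\frac92\int_0^nt^{-1/3}\,dt=\frac{27}4n^{2/3}.\qquad\square$$

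*Theorem 7:* The probabilities $q_{2/3}(\psi_i\mid\psi_1^{i-1})$, $1\le i\le n$, can be computed exactly, as fractions, with a constant number of integer operations per symbol.

*Proof:* Store the multiplicities, the prevalences, and $Z$. From these, (1) is evaluated in constant time. The arrival of an index of multiplicity $\mu$ changes one multiplicity and at most two prevalences. Among the terms of $Z$, it can change only $w_\mu$, $w_{\mu+1}$, and, if $\mu\ge1$, $w_{\mu-1}$. All the integers involved have $O(\log n)$ bits. □

It remains to prove the bound on $Z$ used in Theorem 6.

*Lemma 8:* For all $i\ge1$ and $\overline\psi\in\Psi^{i-1}$

$$Z(\overline\psi)\le\Big(i^{1/3}+\frac32\Big)^3.$$

*Proof:* Write $\varphi_\mu=u_\mu+v_\mu$, where $u_\mu=\min(\varphi_\mu,\mu+1)$ and $v_\mu\ge0$. Since $\varphi_{\mu+1}\le\mu+2+v_{\mu+1}$ and $u_\mu\le\mu+1$,

$$w_\mu\le u_\mu(\mu+3+v_{\mu+1})\le(\mu+3)u_\mu+(\mu+1)v_{\mu+1}.$$

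Summing over $\mu\ge0$,

$$Z(\overline\psi)\le\sum_\mu\mu(u_\mu+v_\mu)+3\sum_\mu u_\mu=i-1+3\sum_\mu u_\mu.$$

Let $s=i^{1/3}$. The terms $u_\mu$ with $\mu<s$ total at most $1+2+\cdots+\lceil s\rceil\le(s+1)(s+2)/2$. Those with $\mu\ge s$ total at most $\sum_\mu\mu\varphi_\mu/s\le s^2$. Therefore

$$Z(\overline\psi)\le s^3+\frac92s^2+\frac92s+3\le\Big(s+\frac32\Big)^3.\qquad\square$$
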